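\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=1.15in]{geometry}

\def\cX{\mathcal{X}}
\def\cN{\mathcal{N}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\bbE{\mathbb{E}}
\def\ind{\mathbf{1}}
\def\gap{\mathrm{Gap}}
\def\Var{\mathrm{Var}}
\def\cpi{\check{\pi}}
\def\eps{\varepsilon}
\def\ran{\mathrm{ran}}
\def\dt{\mathrm{det}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}

\title{Minimax Convergence Rates for Posterior Computation\\ on Bounded-Degree Discrete Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of informed Markov chain Monte Carlo (MCMC) controls the constant in an error of order $n^{-1/2}$. We determine the best order that any algorithm can attain with $n$ posterior evaluations. We consider bounded integrands on finite graphs of bounded degree and arbitrary size, given an initial state whose probability is bounded below.
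A spectral gap $\gamma$ of the random walk Metropolis chain turns out to improve the exponent itself. In the worst case over the degree and the initial probability, the optimal exponent is an explicit function of $\gamma$, equal to $1/2+(2.87\ldots+o(1))\sqrt\gamma$ as $\gamma\to0$.
If the $k$-th largest probability is $O(k^{-1/q})$ with $q<1$ and the relaxation time is at most $\tau$, then accuracy $\eps$ costs $\Theta(\tau^q\eps^{-2q/(2-q)})$ evaluations with randomization and $\Theta((\tau/\eps)^{q/(1-q)})$ without, for small $\eps$ and $\tau\gtrsim\log^2(1/\eps)$.
We also find the optimal rate for the unimodal targets of Zhou and Smith. One tuning-free algorithm, contracted importance tempering, attains all the randomized upper bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}
Bayesian model selection calls for averages over a finite set that is far too large to list. Two kinds of algorithms are in use. Search methods collect models of high posterior probability and renormalize over the collection \citep{madigan,hans}. MCMC methods sample, and their informed versions steer each move by evaluating the posterior at neighboring models \citep{zr,zanella}. The theory of these samplers bounds mixing times and spectral gaps \citep{ywj,zyvrr,chang}, and thereby the constant in an error of order $n^{-1/2}$.

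\citet{zs} noticed that the two kinds are not far apart. When the posterior has one sharp mode, their informed importance tempering (IIT) sampler puts nearly all its weight there, and its variance is tiny. Much of this advantage is lost once two models share the mass. This raises a basic question. How much can be gained from posterior concentration by \emph{any} method? In particular, is the usual cost of MCMC, the relaxation time multiplied by $\eps^{-2}$, the true cost of accuracy $\eps$?

We answer these questions with matching upper and lower bounds on the number of posterior evaluations. Throughout, the integrand is bounded, each state has at most $M$ neighbors, the number of states is unrestricted, and the initial state has probability bounded below. We treat three settings.

First, suppose that every state other than the mode has a neighbor at least $R$ times as probable, and that $M\ge3$. For $R>M-1$, the optimal error has order $n^{1/2-\log R/\log(M-1)}$. For $R<M-1$, the worst-case cost of every algorithm is exponential in the diameter of the space.

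Second, we drop unimodality and bound only the relaxation time $\tau$ and the decay of the ordered probabilities. We find the randomized complexity up to universal constants, apart from a range of very small $\tau$ or low accuracy. For probabilities decaying like $k^{-1/q}$, fixed $M$, small $\eps$ and $\tau\gtrsim\log^2(1/\eps)$, the costs are as follows.
\begin{center}
\begin{tabular}{ccc}
\hline
standard MCMC bound & optimal deterministic & optimal randomized\\
\hline
\rule{0pt}{13pt}$\tau\eps^{-2}$ & $(\tau/\eps)^{q/(1-q)}$ & $\tau^{q}\eps^{-2q/(2-q)}$\\
\hline
\end{tabular}
\end{center}
For every $q\in(0,1)$, the last entry has smaller exponents than the other two in both $\tau$ and $1/\eps$.

Third, we make no assumption on the decay, and assume only that the random walk Metropolis chain has spectral gap at least $\gamma$. The gap alone forces a rate faster than $n^{-1/2}$, with an exponent that does not depend on the degree. We compute the best such exponent exactly.

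Section~\ref{sec:cit} sets up the problem and describes the algorithm behind the upper bounds. Section~\ref{sec:main} states the minimax results. Section~\ref{sec:disc} discusses earlier work, from which the ingredients of the algorithm come, and the limits of the theory. The proofs are in the supplement.

\section{Contracted Importance Tempering}\label{sec:cit}

\subsection{Notation and Problem Setup}
Let $\cX$ be the vertex set of a finite connected graph, and let $\cN(x)$ be the set of neighbors of $x$. We assume $|\cN(x)|\le M$ for a given integer $M$. The target $\pi>0$ is available through $\cpi=\Lambda\pi$, where $\Lambda$ is unknown. We wish to estimate $\bbE_\pi[f]$ for a function $f\colon\cX\to[-1,1]$.

An algorithm knows the graph, $M$ and an initial state $x_0$. A \emph{query} at any state $x$ returns $(\cpi(x),f(x))$, and to \emph{scan} $x$ is to query all its neighbors. One IIT iteration is a scan. An algorithm has accuracy $\eps$ on a class $\cF$ of such problems if, on each member of $\cF$, its error is at most $\eps$ with probability at least $2/3$. Let $e_n^{\ran}(\cF)$ be the infimum of the accuracies attainable with $n$ adaptive queries, and let $n^{\ran}_\eps(\cF)$ be the least number of queries giving accuracy $\eps$. Define $e_n^{\dt}$ and $n_\eps^{\dt}$ in the same way for deterministic algorithms. Our classes contain every $f$ and place no bound on $|\cX|$. We write $\asymp$ for equality up to constant factors.

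The random walk Metropolis--Hastings (RWMH) chain $P$ moves from $x$ to each $y\in\cN(x)$ with probability $M^{-1}\{1\wedge\pi(y)/\pi(x)\}$, and otherwise stays at $x$. Summing over the edges of the graph, put
\begin{equation}\label{eq:tau}
\cE(g)=\sum_{\{x,y\}}\{\pi(x)\wedge\pi(y)\}\{g(x)-g(y)\}^2,\qquad
\tau_\pi=\sup_{g}\frac{\Var_\pi(g)}{\cE(g)}=\frac1{M\,\gap(P)},
\end{equation}
where $g$ ranges over non-constant functions. Thus $\tau_\pi$ is the relaxation time of RWMH in units of $M$ iterations. The standard variance bound for a stationary chain gives accuracy $\eps$ after $O(M\tau_\pi\eps^{-2})$ iterations.

\begin{definition}
The \emph{profile} of $\pi$ is $\Phi_\pi(t)=\sum_{x}\{1\wedge t\pi(x)\}$, for $t\ge0$.
\end{definition}

The profile is concave and non-decreasing, so $\Phi_\pi(ct)\le c\,\Phi_\pi(t)$ for $c\ge1$. For $q\in(0,1)$, a bound $\Phi_\pi(t)=O(t^q)$ is equivalent to the $k$-th largest probability being $O(k^{-1/q})$.

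\subsection{Algorithm}
For disjoint sets $B,B'\subset\cX$, let $J(B,B')$ be the sum of $\cpi(x)\wedge\cpi(y)$ over the edges joining them, and let $D(B)=J(B,\cX\setminus B)$. IIT with proposal weights $1\wedge\pi(y)/\pi(x)$ leaves $x$ along an edge drawn with probability proportional to $\cpi(x)\wedge\cpi(y)$, and gives $x$ the importance weight $\cpi(x)/D(\{x\})$. We apply this rule to whole connected sets of probable states, and we let these sets grow.

\begin{alg}[Contracted importance tempering, CIT]\label{alg:cit}
Set $S=\{x_0\}$. In round $j=0,1,\dots$, put $u=2^j/\cpi(x_0)$. Call $x$ \emph{heavy} if $u\cpi(x)\ge1$ and \emph{light} otherwise. An \emph{island} is a connected component of the set of heavy states.

\smallskip\noindent
(i) Enlarge $S$ to the union $S_j$ of the islands that meet it, scanning each state of $S_j$ not yet scanned. Set $w_j=\cpi$ on $S_j$ and $w_j=0$ elsewhere.

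\smallskip\noindent
(ii) Run a Poisson number of independent tours, with mean $uD(S_j)$. A tour leaves $S_j$ along a boundary edge $\{x,y\}$ drawn with probability proportional to $\cpi(x)\wedge\cpi(y)$, and it ends on returning to $S_j$.
\begin{itemize}
\item At a light state $x$, it runs RWMH until it moves. Each iteration adds $1/(uM)$ to $w_j(x)$.
\item On entering an island $B$, it scans $B$ if this has not been done, adds $\cpi(x)/\{uD(B)\}$ to $w_j(x)$ for all $x\in B$, and leaves $B$ by the same rule as for $S_j$.
\end{itemize}
(iii) Record $\hat f_j=\sum_xw_j(x)f(x)/\sum_xw_j(x)$. Let $S$ be the union of $S_j$ and the visited islands.

\smallskip\noindent
When stopped, return the last recorded estimate, or $f(x_0)$ if there is none.
\end{alg}

The algorithm needs no knowledge of $\Lambda$, $\tau_\pi$ or $\Phi_\pi$. If $S_j=\cX$, the estimate is exact and the run can end. Write $t_j=u\Lambda=2^j/\pi(x_0)$. The \emph{blocks} of round $j$ are the islands outside $S_j$ and the singletons of light states.

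\begin{lemma}\label{lm:round}
Let $\tau\ge\tau_\pi$ and $\sigma_j=t_j/\tau$. The following hold conditionally on the earlier rounds.

\smallskip\noindent
(a) $\bbE[w_j(x)]=\cpi(x)$ for every $x$.

\smallskip\noindent
(b) For every function $g$, with the supremum taken over non-zero $\phi$ that vanish on $S_j$,
\[
\Var\Big(\frac1\Lambda\sum_xw_j(x)g(x)\Big)\le\frac2{\sigma_j}\sup_\phi\frac{\bbE_\pi[g\phi]^2}{\Var_\pi(\phi)}.
\]
(c) If $z\in S_j$ and $x\notin S_j$, the block of $x$ stays unvisited with probability at most $\exp[-\sigma_j\{\pi(x)\wedge\pi(z)\}/2]$.
\end{lemma}

\subsection{Error and Cost}
The profile controls both the error and the cost of CIT, but at two different arguments.

\begin{theorem}\label{th:cit}
There is a universal constant $C$ with the following property. Let $\tau\ge1\vee\tau_\pi$ and $s\ge1/\pi(x_0)$. If Algorithm~\ref{alg:cit} is stopped after $n\ge CM\Phi_\pi(\tau s)$ queries, then its error is at most $\sqrt{\Phi_\pi(s)}/s$ with probability at least $0.9$.
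\end{theorem}

\begin{remark}\label{rmk:time}
The saving is also one of running time. Each state is scanned at most once, each exit from an island is followed by an RWMH iteration, and the weights of an island can be computed from its visit count at the end of the round. Keep the boundary edges in balanced search trees, and update the sums over $S$ as it grows. The count in the proof then shows that the round used there is completed after $O(M\Phi_\pi(\tau s)+\log(2\tau s))$ arithmetic operations, random draws and tree operations in expectation.
\end{remark}

Our deterministic benchmark is \emph{best-first search}. Starting from $x_0$, it repeatedly scans the most probable state that has been queried but not scanned. It reports the mean of $f$ under $\pi$ conditioned on the scanned set.

\begin{lemma}\label{lm:search}
Let $t\ge1/\pi(x_0)$. After $n\ge1+M\Phi_\pi(t)$ queries, best-first search has error at most $2M\tau_\pi\Phi_\pi(t)/\{t\pi(x_0)\}$.
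\end{lemma}

Taking $s$ and $t$ proportional to $n^{1/q}$, and using the trivial error bound $2$ for small $n$, gives the following.

\begin{corollary}\label{cor:rate}
Suppose that $\Phi_\pi(t)\le At^q$ for all $t$, where $q\in(0,1)$, and that $\tau_\pi\le\tau$ and $\pi(x_0)\ge\delta$. After $n$ queries, CIT has error at most $Cn^{1/2-1/q}$ with probability at least $0.9$, and best-first search has error at most $Cn^{1-1/q}$. Here $C$ depends only on $A,q,M,\tau,\delta$.
\end{corollary}

\section{Minimax Bounds}\label{sec:main}

\subsection{Results for Unimodal Targets}
The next condition is implied by Assumptions 1 and 2 of \citet{zs}, with $M=\lfloor p^\alpha\rfloor$ and $R=p^\nu$ in their notation. \citet{ywj} verify a condition of this form for high-dimensional variable selection.

\begin{assumption}\label{A1}
There are a set $\cX^*$ of $K$ states and a number $R>1$ such that every $x\notin\cX^*$ has a neighbor $\mathsf T(x)$ with $\pi(\mathsf T(x))\ge R\pi(x)$.
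\end{assumption}

\begin{lemma}\label{lm:ascent}
Suppose Assumption~\ref{A1} holds with $R>b:=M-1\ge2$, and let $q=\log b/\log R$. Then
\[
\Phi_\pi(t)\le\frac{6K^{1-q}t^q}{1-b/R}.
\]
If $\cX^*=\{x^*\}$, then also $\pi(x^*)\ge(1-b/R)/2$ and $\tau_\pi\le(1-\sqrt{b/R})^{-2}$.
\end{lemma}

\begin{theorem}\label{th:uni}
Fix $M\ge3$ and $R>1$. Let $\cF$ be the class of problems satisfying Assumption~\ref{A1} with $\cX^*=\{x_0\}$. The constants below depend only on $M$ and $R$.

\smallskip\noindent
(i) If $R>M-1$ and $q=\log(M-1)/\log R$, then
\[
e_n^{\ran}(\cF)\asymp n^{1/2-1/q},\qquad e_n^{\dt}(\cF)\asymp n^{1-1/q}.
\]
(ii) If $R<M-1$, then for each $d\ge1$ there is a graph of diameter $O(d)$ such that accuracy $1/2$ on the members of $\cF$ with this graph requires at least $(M-1)^d/6$ queries.
\end{theorem}

So the condition $\nu>\alpha$ of \citet{zs} marks, up to the difference between $M$ and $M-1$, the limit for all algorithms. Under that condition CIT has error $O(n^{1/2-\nu/\alpha})$. By contrast, IIT obeys a central limit theorem, so its error after $n$ iterations has order $n^{-1/2}$ whenever the limiting variance is positive.

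\subsection{Results for Concentrated Targets}
We now allow any number of modes. The relaxation time may then be very large, and the dependence on it matters as much as the dependence on $\eps$.

\begin{example}\label{ex:multi}
Suppose Assumption~\ref{A1} holds with $M\ge3$ and $R\ge2(M-1)$, and let $\eps\le\pi(x_0)$. Apply Theorem~\ref{th:cit} and Lemma~\ref{lm:ascent} with $s=(12K^{1-q}\eps^{-2})^{1/(2-q)}\ge1/\eps$. CIT reaches accuracy $\eps$ with
\[
O\big(MK\,(1\vee\tau_\pi)^{q}\,\eps^{-2q/(2-q)}\big)
\]
queries, where the constant is universal. The modes need not be adjacent or equally probable. If $\nu=3\alpha$, for instance, the cost is $O(p^\alpha K(1\vee\tau_\pi)^{1/3}\eps^{-2/5})$.
\end{example}

Call $\Phi\colon[0,\infty)\to[0,\infty)$ an \emph{envelope} if it is concave, non-decreasing and unbounded, and $\Phi(t)=t$ for $t\le2$. Let $\cF(M,\tau,\Phi,\delta)$ be the class of problems with degree at most $M$, $\tau_\pi\le\tau$, $\Phi_\pi\le\Phi$ and $\pi(x_0)\ge\delta$. The next result shows that Theorem~\ref{th:cit} is sharp simultaneously in the degree, the relaxation time, the profile and the accuracy.

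\begin{theorem}\label{th:env}
There is a universal constant $C$ such that the following holds. Let $\Phi$ be an envelope, $M\ge10$, $\Phi(s)\ge C$, $\tau\ge C\log^2\Phi(s)$ and $1/s\le\delta\le1/2$. Then, for $\eps=\sqrt{\Phi(s)}/s$,
\[
C^{-1}M\Phi(\tau s)\le n_\eps^{\ran}\big(\cF(M,\tau,\Phi,\delta)\big)\le CM\Phi(\tau s).
\]
\end{theorem}

The choice $\Phi(t)=t$ imposes no condition on the profile and recovers the MCMC cost $M\tau\eps^{-2}$. For power laws we also determine the value of randomization.

\begin{theorem}\label{th:power}
Fix $q\in(0,1)$, $A\ge2$, $M\ge10$ and $\delta\in(0,1/2]$, and let $\Phi(t)=t\wedge At^q$. There are $\eps_0,C>0$ such that, for $\eps\le\eps_0$, $\tau\ge C\log^2(1/\eps)$ and $\cF=\cF(M,\tau,\Phi,\delta)$,
\[
n_\eps^{\ran}(\cF)\asymp\tau^q\eps^{-2q/(2-q)},\qquad
n_\eps^{\dt}(\cF)\asymp(\tau/\eps)^{q/(1-q)}.
\]
All constants depend only on $q,A,M,\delta$.
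\end{theorem}

\begin{remark}
The two powers of $\tau$ reflect two ways of hiding a mode. A mode may be joined to the rest of the space by very many routes, each of very low probability. A random tour finds one of them quickly, because only their total conductance matters. A deterministic method must rule out a constant fraction of them.
\end{remark}

\subsection{Results for Targets with a Spectral Gap}
Finally we remove the assumption on the profile. For $q\in(0,1)$ and $\gamma>0$, define
\begin{equation}\label{eq:kappa}
\kappa(q)=\max_{r\ge1}\frac{\{1-r^{-(1-q)/2}\}^2}{1+r^q},\qquad
q_\gamma=\inf\{q\in(0,1)\colon\kappa(q)<\gamma\}.
\end{equation}
The ratio is strictly decreasing in $q$ for each $r>1$, so $\kappa$ is strictly decreasing. Its limits at $0$ and $1$ are $1/2$ and $0$. Hence $q_\gamma<1$ always, and $q_\gamma>0$ exactly when $\gamma<1/2$.

\citet{zs} deduce a spectral gap from concentration. The following lemma goes in the other direction. Let $H(\pi)=-\sum_x\pi(x)\log\pi(x)$.

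\begin{lemma}\label{lm:renyi}
If $\gap(P)\ge\gamma$ and $q_\gamma<q<1$, then
\[
\sum_x\pi(x)^q\le C(q,\gamma)\,e^{(1-q)H(\pi)},\qquad
H(\pi)\le\log\frac1{\pi(x_0)}+\frac1{\sqrt{\gamma\pi(x_0)}}.
\]
The constant depends on neither $M$ nor $|\cX|$.
\end{lemma}

\begin{theorem}\label{th:gap}
Let $\mathcal G(M,\gamma,\delta)$ be the class of problems with degree at most $M$, $\gap(P)\ge\gamma$ and $\pi(x_0)\ge\delta$.

\smallskip\noindent
(i) If $q_\gamma<q<1$, then for all $M$ and $\delta>0$ there is $C$ such that, for all $n\ge1$,
\[
e_n^{\ran}(\mathcal G(M,\gamma,\delta))\le Cn^{1/2-1/q},\qquad e_n^{\dt}(\mathcal G(M,\gamma,\delta))\le Cn^{1-1/q}.
\]
These bounds are attained by CIT and by best-first search, respectively.

\smallskip\noindent
(ii) If $0<q<q_\gamma$, then there are $M$ and $\delta,c>0$ such that, for all $n\ge1$,
\[
e_n^{\ran}(\mathcal G(M,\gamma,\delta))\ge cn^{1/2-1/q},\qquad e_n^{\dt}(\mathcal G(M,\gamma,\delta))\ge cn^{1-1/q}.
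\]
\end{theorem}

\begin{remark}
The optimal randomized exponent, in the worst case over $M$ and $\delta$, is therefore $1/q_\gamma-1/2$. As $q\to1$, we have $\kappa(q)\sim\beta(1-q)^2/4$, where $\beta=\max_{r\ge1}\log^2r/(1+r)=0.482\ldots$. Hence, as $\gamma\to0$,
\[
\frac1{q_\gamma}-\frac12=\frac12+\Big(\frac2{\sqrt\beta}+o(1)\Big)\sqrt\gamma,\qquad\frac2{\sqrt\beta}=2.87\ldots.
\]
If $\gamma>\kappa(2/3)=0.018\ldots$, deterministic search already beats the Monte Carlo rate. If $\gamma\ge1/2$, both errors decay faster than any power of $n$.
\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Other Related Works}
The ingredients of Algorithm~\ref{alg:cit} are known. Treating large atoms exactly and sampling the rest is used by \citet{fc} and \citet{liu} when the probabilities are available in advance. Tours from a contracted set, with the contribution of that set computed exactly, are due to \citet{ars}, who also bound the variance by the spectral gap; see \citet{ripple} for a stratified version. Leaving a trap of several states in one move is an old device in physics \citep{novotny}, and \citet{lsz} combine RWMH steps with informed exits from single states. Our contribution is to determine the query complexity and to show that one combination of these devices attains it.

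Whether to weight visited models by frequency or by renormalized probability has been studied by \citet{clyde}, \citet{garcia} and \citet{opad}. \citet{braams} estimates the missing mass when un-normalized probabilities are observed. \citet{doshi} and \citet{ding} use the history of a walk to improve its long-run behavior on a fixed finite space, whereas our bounds are uniform in the size of the space. \citet{ch} prove query lower bounds proportional to the mixing time for sampling vertices of a graph.

Three ideas in the proofs have clear precedents. A gain of $n^{-1/2}$ from randomization is familiar in numerical integration \citep{novak}. Theorem~\ref{th:uni}(ii) adapts the difficulty of estimating the size of a tree \citep{stockmeyer}. Lemma~\ref{lm:renyi} builds on the observation that a Metropolis chain changes $\log\pi$ slowly \citep{cps}, and on the iteration of \citet{aida}. To our knowledge, the threshold \eqref{eq:kappa} and its role as an optimal exponent are new.

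\subsection{Using CIT in Practice}
CIT stores the states it has scanned, and its tours can run in parallel. By Lemma~\ref{lm:round}(a), the total weight of any fixed round is an unbiased estimate of the marginal likelihood $\Lambda$.

The condition $\pi(x_0)\ge1/s$ asks for a reasonably good initial model. A draw from $\pi$ violates it with probability at most $\Phi_\pi(s)/s$, and for unimodal targets greedy ascent supplies the mode. Our bounds improve on the standard MCMC bound only where the profile is well below the identity. For a diffuse posterior this may not occur at any feasible budget, and for small $\gamma$ the gain in Theorem~\ref{th:gap} is correspondingly small. We have not run numerical experiments.

\subsection{Concluding Remarks}
On the classes studied here, concentration changes the exponents of both the relaxation time and the accuracy, and a spectral gap is itself a form of concentration. We have not settled the boundary cases $R=M-1$ and $q=q_\gamma$, the range of small $\tau$ excluded from Theorem~\ref{th:env}, or the complexity from an arbitrary initial state. The lower bounds use specially built graphs, so a particular statistical model may admit faster algorithms.

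\clearpage
\appendix
\begin{center}{\LARGE Supplementary Material}\end{center}

Section~\ref{supp:aux} collects auxiliary facts. Section~\ref{supp:proofs} proves the results in the order in which they were stated. Each randomized lower bound is proved for a deterministic algorithm facing a random problem, which suffices by conditioning on the algorithm's random bits.

\section{Auxiliary Results}\label{supp:aux}
For a subgraph $G$, let $\cE_G$ be the part of the sum in \eqref{eq:tau} that comes from the edges of $G$.

\begin{lemma}\label{lm:tree}
Let $G$ be a subtree with root $z$ and depth at most $d$, and let $\omega\ge0$ be a weight on its vertices. Suppose that, for each vertex $x$ with parent $y$, the total weight of $x$ and its descendants is at most $C\{\pi(x)\wedge\pi(y)\}$. Then $\sum_{x\in G}\omega(x)\{g(x)-g(z)\}^2\le Cd\,\cE_G(g)$.
\end{lemma}
\begin{proof}
Bound $\{g(x)-g(z)\}^2$ by $d$ times the sum of the squared increments along the path from $x$ to $z$, and exchange the order of summation.
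\end{proof}

\begin{lemma}\label{lm:avg}
Let $1\le b<r$, and let $\cX_0$ consist of $a$ pairwise adjacent states of equal probability. Suppose that each $x\notin\cX_0$ has a set $\mathcal U(x)$ of $a$ neighbors, all of probability at least $r\pi(x)$. Suppose also that each state belongs to at most $ab$ of these sets; if $a=1$, the state in $\cX_0$ is exempt from this condition. Then $\tau_\pi\le a^{-1}(1-\sqrt{b/r})^{-2}$.
\end{lemma}
\begin{proof}
Subtract a constant from $g$ so that it sums to zero on $\cX_0$. Let $Ug=0$ on $\cX_0$, and elsewhere let $Ug(x)$ be the average of $g$ over $\mathcal U(x)$. In the norm of $L^2(\pi)$, Jensen's inequality gives
\[
\|Ug\|^2\le\frac1{ar}\sum_{x\notin\cX_0}\sum_{y\in\mathcal U(x)}\pi(y)g(y)^2\le\frac br\|g\|^2 .
\]
The exempt state contributes nothing, since $g$ vanishes there.

Next, $a\|g-Ug\|^2\le\cE(g)$. For $x\notin\cX_0$, apply Jensen's inequality to the edges from $x$ to $\mathcal U(x)$; no edge is used twice because $r>1$. On $\cX_0$, use $\sum_{\{x,y\}\subset\cX_0}\{g(x)-g(y)\}^2=a\sum_{\cX_0}g^2$. The claim follows from $\Var_\pi(g)\le\|g\|^2$ and $(1-\sqrt{b/r})\|g\|\le\|g-Ug\|$.
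\end{proof}

\begin{lemma}\label{lm:signs}
(a) A sum of $k\ge100$ independent uniform signs lies within $\sqrt k/10$ of a given number with probability at most $1/5$.

\noindent
(b) If a class $\cF$ contains a target with $2n+100$ states of probability $w$ each, then $e_n^{\ran}(\cF)\ge w\sqrt n/10$ and $e_n^{\dt}(\cF)\ge wn$.
\end{lemma}
\begin{proof}
In (a), the interval contains at most $\sqrt k/10+1$ values of the sum, each of probability at most $k^{-1/2}$. In (b), let $f$ vanish outside the given states. At least $n+100$ of them are not queried. For the first bound, give them independent uniform signs and apply (a) conditionally on the answers. For the second, answer $f=0$ to every query, and then set the unqueried values all to $1$ or all to $-1$.
\end{proof}

We need two more facts. First, let $2\le b<R$, $q=\log b/\log R$ and $v>0$. Splitting the sum according to whether $R^k\le v$ gives
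\begin{equation}\label{eq:geom}
\sum_{k\ge0}b^k(1\wedge vR^{-k})\le2v^q+\frac{v^q}{1-b/R}\le\frac{3v^q}{1-b/R}.
\end{equation}
Second, for every perfect square $m>1$ there is an $8$-regular multigraph on $m$ vertices whose second adjacency eigenvalue is at most $5\sqrt2$. This is the theorem of Gabber and Galil; see \citet[Theorem 8.2]{hlw}. Delete its loops and repeated edges. Since $16/(8-5\sqrt2)<18$, we obtain a graph $G_m$ of degree at most $8$ in which, for all vertices $x,y$ and all $g$,
\begin{equation}\label{eq:exp}
\{g(x)-g(y)\}^2\le18\sum_{\{v,v'\}\in G_m}\{g(v)-g(v')\}^2 .
\end{equation}
Let $G_1$ be a single vertex.

\section{Proofs}\label{supp:proofs}

\subsection{Proof of Lemma~\ref{lm:round}}
\begin{proof}
Write $S=S_j$. If $S=\cX$ there is no randomness, and we read the supremum in (b) as zero. So assume $S\ne\cX$.

A tour is a Markov chain on the blocks. It moves from $B$ to $B'$ with probability $J(B,B')/D(B)$ and is killed on entering $S$. A visit to $B$ adds $W\cpi(x)/\{uD(B)\}$ to the weight of each $x\in B$. For an island, $W=1$. For a light state $x$, the number of RWMH iterations is geometric with mean $M\cpi(x)/D(\{x\})$ and independent of the next state, and $W$ is this number divided by its mean. Thus, given the sequence of blocks, the factors $W$ are independent, with $\bbE W=1$ and $\bbE W^2\le2$.

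View $D$ as a diagonal matrix and $J$ as a symmetric matrix with zero diagonal, both indexed by the blocks, and put $L=D-J$. Extend a vector $\phi$ to the function on $\cX$ that is constant on blocks and zero on $S$. Then
\begin{equation}\label{eq:L}
u\,\phi^\top L\phi=t_j\,\cE(\phi)\ge\sigma_j\Var_\pi(\phi).
\end{equation}
In particular, $L$ is positive definite, and for every vector $v$,
\begin{equation}\label{eq:dual}
v^\top L^{-1}v=\sup_{\phi\neq0}\frac{(v^\top\phi)^2}{\phi^\top L\phi}.
\end{equation}
The Green matrix of the killed chain is $(I-D^{-1}J)^{-1}=L^{-1}D$. The mean number of tours whose first block is $B$ is $uJ(S,B)=u(L\ind)(B)$. The mean numbers of visits therefore form the row vector $u\ind^\top LL^{-1}D=u\ind^\top D$. So $B$ is visited $uD(B)$ times on average, which proves (a).

For (b), let $v(B)=\bbE_\pi[g\ind_B]$ and $\psi=u^{-1}D^{-1}v$. A tour $B_1,B_2,\dots$ contributes $Y=\sum_kW_k\psi(B_k)$. The variance of a compound Poisson sum is $uD(S)\bbE Y^2$, and
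\[
\bbE[Y^2\mid B_1,B_2,\dots]\le2\sum_{k\le l}\psi(B_k)\psi(B_l).
\]
By the Markov property and the mean visit counts, the variance is at most
\[
2\sum_BuD(B)\psi(B)\,(L^{-1}D\psi)(B)=\frac2u\,v^\top L^{-1}v .
\]
Now use \eqref{eq:dual}, \eqref{eq:L} and $v^\top\phi=\bbE_\pi[g\phi]$.

For (c), let $B$ be the block of $x$. A tour that reaches $B$ visits it $L^{-1}(B,B)D(B)$ times on average. Hence the number of such tours is Poisson with mean $u/L^{-1}(B,B)$. By \eqref{eq:dual} and \eqref{eq:L}, this mean is at least $\sigma_j\inf\Var_\pi(\phi)$, over $\phi$ with $\phi(x)=1$ and $\phi(z)=0$. Every such $\phi$ has variance at least $\{\pi(x)\wedge\pi(z)\}/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cit}}
\begin{proof}
Let the algorithm run without stopping. Put $C_1=3000$ and $\eps=\sqrt{\Phi_\pi(s)}/s$, and let $j$ be the first index with $\sigma_j\ge C_1s$. Since $\sigma_0\le s$, we have $j\ge2$ and $\sigma_j\le2C_1s$. We show that round $j$ is completed within the budget and that all rounds $i\ge j$ are accurate.

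\medskip\noindent\textit{Step 1: cost.}
Only heavy states are scanned, each at most once. So the scans through round $j$ use at most $M\Phi_\pi(t_j)$ queries. By Lemma~\ref{lm:round}(a), the mean number of RWMH iterations in round $i$ at a light state $x$ is $Mt_i\pi(x)$. Summing over the rounds $i\le j$ with $t_i\pi(x)<1$ gives at most $2M\{1\wedge t_j\pi(x)\}$. The mean number of queries through round $j$ is thus at most
\[
1+3M\Phi_\pi(t_j)\le8C_1M\Phi_\pi(\tau s).
\]
By Markov's inequality, round $j$ is completed within $160C_1M\Phi_\pi(\tau s)$ queries with probability at least $0.95$.

\medskip\noindent\textit{Step 2: the mass outside $S_j$.}
Let $x^*$ maximize $\pi$. It is heavy in every round. Let $\Omega$ be the event $\{x^*\in S_{j-1}\}$. Lemma~\ref{lm:round}(c), applied in round $j-2$ with $z=x_0$, shows that $\Omega$ fails with probability at most $e^{-C_1/8}$.

A state with $\pi(x)\ge2/\sigma_j$ is heavy in round $j-1$, because $\tau\ge1$. On $\Omega$, Lemma~\ref{lm:round}(c) with $z=x^*$ shows that such a state lies outside $S_j$ with conditional probability at most $e^{-\sigma_j\pi(x)/4}$. Since $\pi(x)e^{-\sigma_j\pi(x)/4}\le2/\sigma_j$,
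\begin{equation}\label{eq:miss}
\bbE\big[\pi(S_j^c)\ind_\Omega\big]\le\sum_x\Big\{\pi(x)\wedge\frac2{\sigma_j}\Big\}\le\frac{\Phi_\pi(s)}s .
\end{equation}

\medskip\noindent\textit{Step 3: error.}
Let $g=f-\bbE_\pi[f]$, so $|g|\le2$. Then $\hat f_i-\bbE_\pi[f]=U_i/V_i$, where
\[
U_i=\frac1\Lambda\sum_xw_i(x)g(x),\qquad V_i=\frac1\Lambda\sum_xw_i(x)
\]
have conditional means $0$ and $1$.

Let $\phi$ vanish on $S_i$. Let $\bar g$ equal $g$ outside $S_i$, and equal the $\pi$-average of $g$ over $S_i$ on that set. Then $\bar g$ is centered and $\bbE_\pi[g\phi]=\bbE_\pi[\bar g\phi]$, so $\bbE_\pi[g\phi]^2\le\bbE_\pi[\bar g^2]\Var_\pi(\phi)$. Since $\bbE_\pi[g\ind_{S_i}]=-\bbE_\pi[g\ind_{S_i^c}]$, the square of this number is at most $4\pi(S_i)\pi(S_i^c)$. It follows that $\bbE_\pi[\bar g^2]\le8\pi(S_i^c)$. Also $\Var_\pi(\phi)\ge\pi(x_0)\bbE_\pi[\phi]^2$, because $\phi(x_0)=0$. Lemma~\ref{lm:round}(b) now gives, conditionally on the earlier rounds,
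\[
\bbE U_i^2\le\frac{16\pi(S_i^c)}{\sigma_i},\qquad\bbE(V_i-1)^2\le\frac2{\sigma_i\pi(x_0)} .
\]
The sets $S_i$ increase and $\sum_{i\ge j}\sigma_i^{-1}\le2/(C_1s)$. By \eqref{eq:miss},
\[
\sum_{i\ge j}\bbE[U_i^2\ind_\Omega]\le\frac{32\eps^2}{C_1},\qquad\sum_{i\ge j}\bbE(V_i-1)^2\le\frac4{C_1}.
\]
Hence $|U_i|\le\eps/2$ and $V_i\ge1/2$ for all $i\ge j$, except with probability at most $e^{-C_1/8}+144/C_1<0.05$. Together with Step 1, this proves the theorem.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:search}}
\begin{proof}
Let $B$ be the component of $x_0$ in $\{x\colon t\pi(x)\ge1\}$, so that $|B|\le\Phi_\pi(t)$. The search scans all of $B$ before any other state, so its error is at most $2\pi(B^c)$. Each edge leaving $B$ ends at a state with $t\pi(y)<1$. Therefore
\[
\pi(x_0)\pi(B^c)\le\Var_\pi(\ind_B)\le\tau_\pi\cE(\ind_B)\le M\tau_\pi\sum_{y\colon t\pi(y)<1}\pi(y)\le\frac{M\tau_\pi\Phi_\pi(t)}t .\qedhere
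\]
\end{proof}

\subsection{Proof of Lemma~\ref{lm:ascent}}
\begin{proof}
A state outside $\cX^*$ has at most $b$ preimages under $\mathsf T$, and a state in $\cX^*$ has at most $b+1$. So at most $2b^k$ states first enter $\cX^*$ at a given $z$ after exactly $k$ applications of $\mathsf T$. Each has probability at most $R^{-k}\pi(z)$. The bound on $\Phi_\pi$ follows from \eqref{eq:geom} and $\sum_{z\in\cX^*}\pi(z)^q\le K^{1-q}$. For $K=1$, the same count gives $1\le2\pi(x^*)/(1-b/R)$, and Lemma~\ref{lm:avg} with $a=1$ and $r=R$ bounds $\tau_\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:uni}}
\begin{proof}
Let $b=M-1$. The upper bounds in (i) follow from Lemma~\ref{lm:ascent} and Corollary~\ref{cor:rate}. For the lower bounds, take a complete $b$-ary tree rooted at $x_0$, with $\cpi=R^{-k}$ at depth $k$. End it at the first depth with $b^k\ge2n+100$. Since $1\le\Lambda\le(1-b/R)^{-1}$, each leaf has probability of order $n^{-1/q}$. Apply Lemma~\ref{lm:signs}(b).

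For (ii), choose $d'=O(d)$ with $(b/R)^{d'}>(d+2)b^d$, and take the complete $b$-ary tree of depth $d+d'$. Draw a vertex uniformly at depth $d$, and let $B$ be the set of its strict descendants. At depth $k$, set $\cpi=R^{-k}$ if $k\le d$ or the vertex is in $B$, and $\cpi=R^{-d}(2b)^{d-k}$ otherwise. Assumption~\ref{A1} holds with $\cX^*=\{x_0\}$. Moreover,
\[
\cpi(B^c)\le(d+2)(b/R)^d<R^{-d}(b/R)^{d'}\le\cpi(B),
\]
so $\pi(B)>1/2$. Let $f=\xi\ind_B$ for a uniform sign $\xi$.

Until a query falls in $B$, the answers do not depend on $B$ or $\xi$. So $n$ queries meet $B$ with probability at most $n/b^d$. No output is within $1/2$ of both $\pi(B)$ and $-\pi(B)$. The success probability is thus at most $1/2+n/b^d$, which is below $2/3$ if $n<b^d/6$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:env}}
\begin{proof}
The upper bound is Theorem~\ref{th:cit}. For the lower bound we first allow constant-factor losses in the relaxation time and the accuracy, and remove them in Step 5. All constants are universal.

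\medskip\noindent\textit{Step 1: construction.}
Choose $k=2^d$ with $\Phi(s)/80<k\le\Phi(s)/40$. We may assume $k\ge200$ and $\tau\ge d^2$. Let $\rho=\Phi(\tau s)/\Phi(s)\in[1,\tau]$, and let $m$ be a perfect square in $[\rho,4\rho]$.

Start from a complete binary tree of depth $d$ with root $x_0$. A vertex at depth $i\ge1$ has probability $2^{d-i}/(sd)$, so these vertices have total probability $k/s$. Attach a \emph{cell} to each of the $k$ leaves, as follows. Take a copy of $G_m$ whose vertices have probability $1/(\tau s)$ each, and join one of them to the leaf. Give each vertex of the copy $M-9$ pendant neighbors. Among the $Q=m(M-9)$ pendant vertices of the cell, one is \emph{marked} and has probability $1/s$. The others have probability $\eta$, where $0<\eta\le1/(M\tau s)$ is so small that $\Phi(1/\eta)\ge Q\Phi(s)$.

A cell has probability at most $9/s$. The root takes the remaining probability, which is at least $1-10k/s\ge3/4$. All degrees are at most $M$. The marked vertices are chosen uniformly and independently. The function $f$ equals independent uniform signs on them and is zero elsewhere. We take $\cpi=\pi$.

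\medskip\noindent\textit{Step 2: profile.}
For all $t,v>0$, concavity and monotonicity give $1\wedge(t/v)\le\Phi(t)/\Phi(v)$. The non-root tree vertices and the marked vertices number at most $3k$ and have total probability $2k/s$. The vertices other than $x_0$ therefore contribute to $\Phi_\pi(t)$ at most
\[
\Phi(t)\Big\{\frac{3k}{\Phi(s)}+\frac{km}{\Phi(\tau s)}+\frac{kQ}{\Phi(1/\eta)}\Big\}\le\frac{8k\Phi(t)}{\Phi(s)}\le\frac{\Phi(t)}2 .
\]
For $t\ge2$, the root contributes at most $1\le\Phi(t)/2$. For $t\le2$, we have $\Phi_\pi(t)\le t=\Phi(t)$. Hence $\Phi_\pi\le\Phi$.

\medskip\noindent\textit{Step 3: relaxation time.}
Consider the cell at a leaf $\ell$, and let $\cE_\ell$ be the part of $\cE$ from its edges, including the edge to $\ell$. That edge, the edges of $G_m$ and the edge to the marked vertex all have coefficient $1/(\tau s)$ in $\cE$. By \eqref{eq:exp},
\[
\{g(x)-g(\ell)\}^2\le54\,\tau s\,\cE_\ell(g)
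\]
whenever $x$ is in $G_m$ or is marked. For an unmarked pendant vertex $x$ attached to $v$,
\[
\eta\{g(x)-g(\ell)\}^2\le2\eta\{g(x)-g(v)\}^2+2\eta\{g(v)-g(\ell)\}^2,
\]
and the first term on the right is twice the contribution of the edge $\{x,v\}$ to $\cE_\ell$. Summing over the cell gives $\sum_x\pi(x)\{g(x)-g(\ell)\}^2=O(\tau)\,\cE_\ell(g)$.

Now move the probability of each cell to its leaf. A tree vertex at depth $i$ and its descendants then carry weight at most $10\cdot2^{d-i}/s$. This is $10d$ times the coefficient of the edge to its parent. By Lemma~\ref{lm:tree},
\[
\Var_\pi(g)\le\sum_x\pi(x)\{g(x)-g(x_0)\}^2=O(\tau+d^2)\,\cE(g).
\]
Thus $\tau_\pi\le C_2\tau$ for some $C_2\ge1$.

\medskip\noindent\textit{Step 4: queries.}
Suppose an algorithm makes $n\le kQ/100$ queries. At most $2n/Q$ cells receive more than $Q/2$ queries. Each of the first $Q/2$ queries in a cell discovers its marked vertex with conditional probability at most $2/Q$. So the mean number of marked vertices found is at most $4n/Q\le k/25$. With probability at least $0.92$, at least $k/2$ of them are not found.

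Given the answers, the signs of these vertices are independent and uniform. By Lemma~\ref{lm:signs}(a), the error is at most $\sqrt{k/2}/(10s)$ with probability at most $0.28$. Since $kQ\ge M\Phi(\tau s)/800$, there is $c\in(0,1)$ such that accuracy $c\sqrt{\Phi(s)}/s$ requires at least $cM\Phi(\tau s)$ queries.

\medskip\noindent\textit{Step 5: rescaling.}
Apply Steps 1--4 with $c^2s$ and $\tau/C_2$ in place of $s$ and $\tau$. The conditions of Step 1 hold if the constant $C$ in the theorem is large enough. The resulting problems belong to $\cF(M,\tau,\Phi,\delta)$. By concavity,
\[
\frac{c\sqrt{\Phi(c^2s)}}{c^2s}\ge\frac{\sqrt{\Phi(s)}}s,\qquad\Phi\Big(\frac{c^2\tau s}{C_2}\Big)\ge\frac{c^2}{C_2}\Phi(\tau s),
\]
which gives the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{th:power}}
\begin{proof}
The randomized statement is Theorem~\ref{th:env}, since $\eps=\sqrt{\Phi(s)}/s$ gives $s\asymp\eps^{-2/(2-q)}$. The deterministic upper bound is Lemma~\ref{lm:search} with $t$ a large multiple of $(\tau/\eps)^{1/(1-q)}$.

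For the deterministic lower bound, assume $\tau\ge\log^2(1/\eps)$. We construct hard problems with $\tau_\pi=O(\tau)$; dividing $\tau$ by a constant then gives the claim. Let $d$ be the largest integer with $2^{d(1-q)/q}\le\tau/\eps$. For small $\eps$ we have $d\ge1$ and $d^2=O(\tau)$. For a small constant $c>0$, put
\[
\mu_i=\frac\eps d\wedge c\,2^{-i(1-q)/q},\qquad w_i=2^{-i}\mu_i,\qquad1\le i\le d .
\]
The sequence $\mu_i$ is non-increasing, and
\begin{equation}\label{eq:mu}
\sum_i\mu_i\le\eps,\qquad\sum_i\frac1{\mu_i}\le\frac{d^2}\eps+O\big(2^{d(1-q)/q}\big)=O(\tau/\eps).
\end{equation}

\medskip\noindent\textit{Step 1: the graph and the answers.}
Take a complete binary tree of depth $d$ with root $x_0$ and leaves indexed by $v\in\{0,1\}^d$. Set $\cpi(x_0)=1$, $\cpi=w_i$ at depth $i$, and $f=0$ on the tree. Add the butterfly graph on $\{0,\dots,d\}\times\{0,1\}^d$. In it, $(i-1,v)$ is joined to $(i,v)$ and to $(i,v')$, where $v'$ is $v$ with its $i$-th bit changed. Join $(d,v)$ to the leaf $v$. All degrees are at most $4$.

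Run a deterministic algorithm with at most $2^{d-1}$ queries. Answer each query in the butterfly with $\cpi=\eta$ and $f=0$. Here $0<\eta\le w_d/(d+1)$ is fixed in advance and as small as needed below.

\medskip\noindent\textit{Step 2: a hidden mode.}
Consider the paths that cross the butterfly from layer $0$ to layer $d$ in $d$ steps. A uniformly chosen path meets any given vertex with probability $2^{-d}$. So at least half of the paths avoid all queried vertices. Hence some $z$ in layer $0$ is the start of at least $2^{d-1}$ such paths. Their union is a tree $G$ with root $z$, in which each vertex has at most two children.

Set $\cpi(z)=3\eps$, $\cpi=w_i$ on layer $i$ of $G$, and $\cpi=\eta$ on the rest of the butterfly. Let $f(z)=1$ or $f(z)=-1$, with $f=0$ elsewhere. Both problems agree with all the answers. For small $\eps$ and $\eta$, \eqref{eq:mu} gives $1\le\Lambda\le2$. So $\pi(x_0)\ge1/2$, and the two expectations differ by at least $3\eps$. The algorithm fails on one of the two problems. Since $2^d\asymp(\tau/\eps)^{q/(1-q)}$, it remains to check the profile and the relaxation time.

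\medskip\noindent\textit{Step 3: profile.}
We have $\pi\le\cpi$ and $w_i\le c\,2^{-i/q}$. Use \eqref{eq:geom} with $b=2$ and $R=2^{1/q}$, and the inequality $1\wedge v\le v^q$. The states other than $x_0$ contribute to $\Phi_\pi(t)$ at most
\[
t^q\Big\{(3\eps)^q+\frac{6c^q}{1-2^{1-1/q}}+(d+1)2^d\eta^q\Big\}.
\]
This is at most $t^q/2$ when $\eps$, $c$ and $\eta$ are small. For $t\ge2$ we get $\Phi_\pi(t)\le1+t^q/2\le\Phi(t)$, and the case $t\le2$ is automatic.

\medskip\noindent\textit{Step 4: relaxation time.}
Write $\check\cE=\Lambda\cE$. In either tree, a vertex at depth $i\ge1$ and its descendants have total mass at most $2^{-i}\sum_{l\ge i}\mu_l\le dw_i$. By Lemma~\ref{lm:tree}, each of
\begin{equation}\label{eq:two}
\sum_{x\text{ in the binary tree}}\cpi(x)\{g(x)-g(x_0)\}^2,\qquad\sum_{x\in G}\cpi(x)\{g(x)-g(z)\}^2
\end{equation}
is at most $d^2\check\cE(g)$.

Extend each path of $G$ through the binary tree to $x_0$, and average the increments of $g$ over these paths. This writes $g(z)-g(x_0)$ as a combination of edge increments with non-negative coefficients. At level $i$ of either tree, the coefficients sum to $1$ and are at most $2^{1-i}$ each. The same holds, with $i=d$, for the edges joining the two trees. These edges have coefficient $w_i$ in $\check\cE$. By the Cauchy--Schwarz inequality and \eqref{eq:mu},
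\[
\{g(z)-g(x_0)\}^2\le6\sum_i\mu_i^{-1}\,\check\cE(g)=O(\tau/\eps)\,\check\cE(g).
\]
Since $\cpi(G)\le4\eps$, the sum of $\cpi(x)\{g(x)-g(x_0)\}^2$ over both trees is $O(\tau)\check\cE(g)$.

Finally, consider for each $v$ the path from the leaf $v$ through $(d,v),\dots,(0,v)$. These paths are disjoint, and their edges have coefficient at least $\eta$. Apply Lemma~\ref{lm:tree} to each path, and use $(d+1)\eta\le w_d$ to replace $g(v)$ by $g(x_0)$. The vertices of mass $\eta$ then contribute at most $2(d+1)^2\check\cE(g)$ plus twice the first sum in \eqref{eq:two}. Hence $\tau_\pi=O(\tau)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:renyi}}
\begin{proof}
Write $\Sigma(q)=\sum_x\pi(x)^q$, and take $g=\pi^{-(1-q)/2}$. On an edge with $\pi(y)=r\pi(x)$ and $r\ge1$,
\[
\pi(x)\{g(x)-g(y)\}^2=\pi(x)^q\{1-r^{-(1-q)/2}\}^2\le\kappa(q)\{\pi(x)^q+\pi(y)^q\}.
\]
Summing over the edges gives $\cE(g)\le M\kappa(q)\Sigma(q)$. Also $\Var_\pi(g)=\Sigma(q)-\Sigma((1+q)/2)^2$ and $\Var_\pi(g)\le\cE(g)/(M\gamma)$. Since $\kappa(q)<\gamma$, we obtain
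\[
\Sigma(q)\le\{1-\kappa(q)/\gamma\}^{-1}\,\Sigma((1+q)/2)^2 .
\]
Iterating along $q_k=1-2^{-k}(1-q)$ yields, for every $l$,
\[
\Sigma(q)\le\Sigma(q_l)^{2^l}\prod_{k<l}\{1-\kappa(q_k)/\gamma\}^{-2^k}.
\]
We have $\kappa(q_k)\le\kappa(q)<\gamma$ and $\kappa(q_k)\le4^{-k}\max_{r\ge1}r^{-q}\log^2r$. So the product converges to a finite limit $C(q,\gamma)$. Moreover, $\Sigma(q_l)=\bbE_\pi[\pi^{-2^{-l}(1-q)}]$, so $\Sigma(q_l)^{2^l}\to e^{(1-q)H(\pi)}$. This proves the first bound.

For the second, $\log^2r\le1+r$ for $r\ge1$ gives $\cE(\log\pi)\le M$. Hence
\[
\pi(x_0)\{H(\pi)+\log\pi(x_0)\}^2\le\Var_\pi(\log\pi)\le1/\gamma .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:gap}}
\begin{proof}
Part (i) follows from Lemma~\ref{lm:renyi} and Corollary~\ref{cor:rate}, because $\Phi_\pi(t)\le t^q\sum_x\pi(x)^q$ and $\tau_\pi\le1/(M\gamma)$.

For (ii), strict monotonicity gives $\kappa(q)>\gamma$. So we can choose $r>1$ such that $b=r^q$ is rational and
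\[
\frac{(1-\sqrt{b/r})^2}{1+b}\ge\gamma .
\]
Choose an integer $a$ such that $ab$ is an integer and $a(b-1)\ge2$, and let $M=a(1+b)$. Build layers of sizes $n_0=a$ and $n_{k+1}=\lfloor bn_k\rfloor$. Then
\[
n_{k+1}-\frac1{b-1}\ge b\Big(n_k-\frac1{b-1}\Big),\qquad\text{so}\qquad\frac a2\,b^k\le n_k\le ab^k .
\]
Make layer $0$ a clique containing $x_0$. Number the vertices of each layer from $0$, and join vertex $i$ of layer $k+1$ to the vertices $ai,\dots,ai+a-1$ of layer $k$, taken modulo $n_k$. These $a$ vertices are distinct, since $n_k\ge a$. Each vertex of layer $k$ receives at most $\lceil an_{k+1}/n_k\rceil\le ab$ such edges. All degrees are therefore at most $M$.

Set $\cpi=r^{-k}$ on layer $k$. For any number of layers, $1\le\Lambda\le a/(1-b/r)$, so $\pi(x_0)\ge\delta:=(1-b/r)/a$. By Lemma~\ref{lm:avg},
\[
\gap(P)=\frac1{M\tau_\pi}\ge\frac aM\big(1-\sqrt{b/r}\big)^2\ge\gamma .
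\]
So these targets belong to $\mathcal G(M,\gamma,\delta)$. Given $n$, end the construction at the first layer with $n_k\ge2n+100$. Then $b^k\asymp n$, and each state in that layer has probability of order $r^{-k}\asymp n^{-1/q}$. Lemma~\ref{lm:signs}(b) gives both lower bounds.
\end{proof}

\end{document}
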